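# SHARP $L^p$ THRESHOLDS FOR POSTERIOR CONSISTENCY IN GAUSSIAN PROCESS REGRESSION WITH ARBITRARY RANDOM DESIGNS ON AN INTERVAL

Claude

*Autonomous unpublished manuscript*

Choi and Schervish studied posterior consistency, in the topology of convergence in measure, for regression on $[0,1]$ with normal or Laplace errors. They allowed any covariate distribution $Q$, a continuously differentiable regression function, and a Gaussian process prior whose covariance has four continuous derivatives. We determine how far along the $L^p(Q)$ scale such a theorem can be taken. No prior in this class is consistent for all such distributions and functions if $p>4$ (normal errors) or $p>3$ (Laplace errors). The Matérn prior of smoothness $5/2$ is almost surely consistent at $p=4$ and $p=3$, respectively. More generally, for $C^{2d}$ covariances and $C^s$ regression functions, with integers $1\le s<d$, the best exponent is $q+2s/(d-s)$, where $q=2$ for normal errors and $q=1$ for Laplace errors. Under the squared-exponential prior, there are designs and infinitely differentiable regression functions for which the posterior diverges, along a subsequence, in $L^p(Q)$ for every $p>q$. The negative results hold for almost every true noise scale under its prior.

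*Key words and phrases.* Almost sure consistency, inconsistency, Laplace distribution, Matérn process, random design, spline interpolation.

**1. Introduction.** In this paper, we find the strongest $L^p$ topology in which a smooth Gaussian process prior can be consistent for every distribution of a scalar covariate. The question comes from Choi and Schervish (2004); see also Choi and Schervish (2007). Their random design theorem places no condition on the covariate distribution $Q$, and it treats normal and Laplace errors alike. Its conclusion is convergence in $Q$-measure, which they strengthen to $L^1(Q)$ by restricting the prior to uniformly bounded functions. They identify the obstacle as functions that are very large on sets that the covariates seldom visit. We show that the posterior can concentrate on such functions, and that the exponent at which this matters depends on the error law.

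Later work has removed the boundedness restriction in several settings. For normal errors, van der Vaart and van Zanten (2011) obtained $L^2(Q)$ rates under Matérn and squared-exponential priors. Pati, Bhattacharya and Cheng (2015) treated rescaled priors, and Rosa (2025) obtained $L^2(Q)$ rates for rougher functions. Koepernik and Pfaff (2021) considered general metric spaces. Köhler (2023) proved $L^q(Q)$ consistency of kernel estimators whose loss grows like $|y|^q$, with heavier regularization than a fixed prior supplies. Uniform convergence is known under conditions that involve the design, such as a density bounded above and below (Eggermont and LaRiccia, 2006) or bounded eigenfunctions (Yang, Bhattacharya and Pati, 2017). The lower bounds of Castillo (2008) concern the speed of contraction of consistent posteriors. None of these results identifies the range of $p$ that is available when $Q$ is arbitrary.

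Our negative result applies to every prior with the smoothness that Choi and Schervish assume. Their hypothesis therefore limits the exponent to 4 for normal errors and 3 for Laplace errors, and additional smoothness lowers the limit. Our positive result shows that the Matérn priors of half-integer smoothness reach the limit, endpoint included. It needs more than an $L^2$ rate. For the Matérn-$5/2$ prior, normal errors and a $C^1$ function, interpolation between the rate $n^{-1/6}$ and the usual sieve bound $n^{1/3}$ on the supremum norm gives only $p<3$. We reach $p=4$ by using the mesh-independent spline bounds of Shadrin (2001) and Volkov (2005), together with a new summation inequality that holds for every $Q$.

Section 2 describes the model, and Section 3 defines the kinds of convergence and divergence that we use. Section 4 states the theorems, and Section 5 applies them to familiar covariance functions. Section 6 discusses what remains open. The proofs are in the appendix.

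**2. The model.** Let $q\in\{1,2\}$ and $\ell(y)=|y|^q/q$. The model is
$$
\begin{aligned}
Y_i&=\eta(X_i)+\sigma\epsilon_i,\qquad i=1,\dots,n,\\
\eta&\sim GP(\mu,R),\qquad \sigma\sim\nu .
\end{aligned}
$$
The covariates have distribution $Q$ on $[0,1]$, and the errors have density proportional to $e^{-\ell(y)}$. Thus $q=2$ gives normal errors and $q=1$ gives Laplace errors. The covariates, the errors, $\eta$ and $\sigma$ are independent, and $\nu$ is a probability measure on $(0,\infty)$.

We write $\Pi$ for the prior, $\Pi_n$ for the posterior and $(\eta_0,\sigma_0)$ for the true parameter. The reproducing kernel Hilbert space of $R$ is $\mathbb H$. The space $C^k=C^k[0,1]$ has norm $\|f\|_{C^k}=\max_{j\le k}\|f^{(j)}\|_\infty$, and $\|f\|_{p,Q}$ is the $L^p(Q)$ norm, with $1\le p<\infty$.

**3. Convergence and divergence of the posterior.** Fix $\sigma_0$. We call the prior *$L^p$ consistent on $C^s$* if, for every $Q$, every $\eta_0\in C^s$ and every $\varepsilon>0$,
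$$
\Pi_n(\|\eta-\eta_0\|_{p,Q}>\varepsilon)\to0\quad\text{a.s.}
$$
We call a pair $(Q,\eta_0)$ *explosive above $p_0$* if there are nonrandom integers $n_k\ge k$ such that, almost surely,
$$
\Pi_{n_k}(\|\eta-\eta_0\|_{p,Q}>k)\to1\qquad\text{for every }p>p_0 .
$$
At such a pair, even consistency in probability fails for all $p>p_0$.

Let $\mathcal P$ be the set of probability measures on $[0,1]$ with the weak topology. Let $\mathcal D$ be the set of those with Lebesgue densities, with the total variation metric. These spaces, $C^s$ and $C^\infty$ are completely metrizable. A subset of a product of them is *residual* if it contains a countable intersection of dense open sets. Residual sets are dense by Baire's theorem.

**4. The critical exponent.** Throughout, $s$ and $d$ are integers with $1\le s<d$, and
$$
\theta=\frac{2s}{d-s},\qquad p^*=q+\theta .
$$

**Assumption P$(s,d)$.** The mean $\mu$ is in $C^s$, and $R$ has continuous partial derivatives up to order $2d$ on $[0,1]^2$.

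**Assumption M$(s,d)$.** The mean $\mu$ is in $C^s$, and $R$ is a Matérn covariance of smoothness $d+1/2$. That is, its spectral density is proportional to $(\alpha^2+u^2)^{-d-1}$ for some $\alpha>0$.

**Assumption S.** $\liminf_{\delta\downarrow0}\nu([\sigma_0-\delta,\sigma_0+\delta])/\delta>0$.

Assumption P$(1,2)$ is the condition that Choi and Schervish (2004) place on the Gaussian process. Assumption M$(s,d)$ implies Assumption P$(s,d)$. By differentiation of measures, Assumption S holds for $\nu$-almost every $\sigma_0$, whatever $\nu$ is. It holds for every $\sigma_0$ if $\nu$ has a positive continuous density.

**THEOREM 1.** *Suppose that Assumptions P$(s,d)$ and S hold.*

*(a) If $\mathbb H$ is dense in $C[0,1]$, the pairs that are explosive above $p^*$ are residual in $\mathcal P\times C^s$.*

*(b) If $\mathbb H$ is dense and $\mu$ and $R$ are infinitely differentiable, the pairs that are explosive above $q$ are residual in $\mathcal P\times C^\infty$.*

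*(c) Under Assumption M$(s,d)$, the pairs that are explosive above $p^*$ are also residual in $\mathcal D\times C^s$.*

*(d) If $\mathbb H$ is not dense, there are $Q$, a polynomial $\eta_0$ and $c>0$ such that $\Pi_n(\|\eta-\eta_0\|_{1,Q}\ge c)=1$ a.s. for all $n$.*

Part (d) is needed because smoothness does not imply full support, as $R\equiv1$ shows. For the same reason, a support condition must be added to Lemma 3 of Choi and Schervish (2004).

**THEOREM 2.** *Suppose that Assumption M$(s,d)$ holds and that $\sigma_0>0$ is in the support of $\nu$. Then the prior is $L^p$ consistent on $C^s$ for every $p\le p^*$.*

The two theorems combine as follows.

**COROLLARY 1.** *Under Assumption S, some prior satisfying Assumption P$(s,d)$ is $L^p$ consistent on $C^s$ if and only if $p\le p^*$. For $s=1$ and $d=2$, the condition is $p\le4$ for normal errors and $p\le3$ for Laplace errors.*

Here is an informal explanation of the exponent. A $C^s$ function can bend by almost $a^s$ across $d+1$ points with spacing $a$. After about $n=a^{-2d}$ observations at these points, the posterior follows the bend. A smooth process continues it, and reaches height $A=a^{s-d}$ at a fixed distance. This costs about $A^2$ in log prior probability. A distant point of mass $m$ costs about $nmA^q$ in log likelihood, so it cannot prevent the excursion if $m$ is below $A^{2-q}/n$. At that mass, its contribution $mA^p$ to $\|\eta\|_{p,Q}^p$ diverges exactly when $p>p^*$.

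**5. Examples.** In this section we suppose that Assumption S holds.

*5.1. Matérn covariances.* Theorems 1 and 2 give the exact range of $L^p$ consistency on $C^1$.

| Smoothness | Normal errors | Laplace errors |
|---|---|---|
| $5/2$ | $p\le4$ | $p\le3$ |
| $7/2$ | $p\le3$ | $p\le2$ |
| $9/2$ | $p\le8/3$ | $p\le5/3$ |

The ranges are the same if only designs with densities are allowed.

*5.2. Squared-exponential and Cauchy covariances.* Both have positive spectral densities. A signed measure that annihilates $\mathbb H$ therefore has zero Fourier transform, so $\mathbb H$ is dense and Theorem 1(b) applies. In particular, with Laplace errors these priors are not $L^p$ consistent for any $p>1$, even on $C^\infty$.

*5.3. Nonstationary covariances.* The product and convolution covariances in Sections 6.2 and 6.4 of Choi and Schervish (2004) are infinitely differentiable when their ingredients are. Either part (b) or part (d) of Theorem 1 then applies. Consistency on $C^\infty$ again fails for every $p>q$.

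**6. Discussion.** Our counterexamples use designs with tight clusters and nearly empty regions. They do not address densities that are bounded above and below. For smooth covariances other than the half-integer Matérn family, we have only an upper limit on the exponent. In particular, we do not determine the threshold for the remaining Matérn priors. Multivariate covariates and random covariance parameters are also outside the scope of the proofs.

## APPENDIX

**A.1. Overview of proofs.** Section A.2 collects standard facts. Section A.3 constructs one large excursion of the posterior. Section A.4 deduces Theorem 1 by a category argument, a device that goes back to Freedman (1965) in this subject. Sections A.5 and A.6 control the posterior mode and the spread around it. Section A.7 turns bounds at the covariates into $L^{p^*}(Q)$ bounds, and Section A.8 proves Theorem 2.

After subtracting $\mu$ and dividing by $\sigma_0$, we may assume that $\mu=0$ and $\sigma_0=1$. Positive constants $c$ and $C$ may change from line to line.

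**A.2. Preliminaries.** Put $\rho(t)=\min(t^2,|t|^q)$. Then $\rho(2t)\le4\rho(t)$ and $\rho(t+u)\le4\rho(t)+4\rho(u)$. Let $\psi_{t,\sigma}$ be the density of $t+\sigma\epsilon_1$, and let $\psi_t=\psi_{t,1}$.

**LEMMA 1.** *There are $c_1,C>0$ such that, for all $t$ and all $|\sigma-1|\le1/4$,*
$$
\int\sqrt{\psi_0\psi_t}\le e^{-c_1\rho(t)},\qquad
\int\frac{\psi_0^2}{\psi_{t,\sigma}}\le e^{C\{\rho(t)+(\sigma-1)^2\}} .
$$

PROOF. For normal errors, the integrals equal $e^{-t^2/8}$ and $\sigma^2(2\sigma^2-1)^{-1/2}e^{t^2/(2\sigma^2-1)}$.

For Laplace errors, the first equals $(1+|t|/2)e^{-|t|/2}$. The function $u=\log(\psi_0/\psi_{t,\sigma})$ satisfies
$$
|u(y)|\le|\log\sigma|+|t|/\sigma+|\sigma^{-1}-1|\,|y|,
$$
where $|\sigma^{-1}-1|\le1/3$. So the second integral is at most $Ce^{4|t|/3}$, which suffices for $|t|>1$. For $|t|\le1$, write it as $1+\int\psi_0(2\cosh u-2)$ and use $2\cosh u-2\le u^2e^{|u|}$. □

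Let $\xi\sim GP(0,R)$, with law $\gamma$ on $C[0,1]$. We use four facts.

**(G1)** For $h\in\mathbb H$ and measurable $F\ge0$, the Cameron–Martin formula is
$$
\mathrm EF(\xi)=\mathrm E\big[F(h+\xi)\exp(-U_h-\|h\|_{\mathbb H}^2/2)\big].
$$
Here $U_h$ is a centered normal variable that is linear in $\xi$. It equals $\sum\alpha_i\xi(x_i)$ when $h=\sum\alpha_iR(x_i,\cdot)$. Consequently,
$$
\gamma(\|\xi-h\|_\infty\le\delta)\ge e^{-\|h\|_{\mathbb H}^2/2}\gamma(\|\xi\|_\infty\le\delta).
$$

**(G2)** Under Assumption P$(s,d)$, the map $\Phi(x)=R(x,\cdot)$ is $d$ times continuously differentiable into $\mathbb H$. Hence $\mathbb H$ embeds continuously in $C^d$. See Steinwart and Christmann (2008, Section 4.3).

**(G3)** Suppose that $\mathbb H$ embeds continuously in the Sobolev space $W_2^k$, with $k\ge1$. Its unit ball then has uniform $\delta$-entropy $O(\delta^{-1/k})$ (Birman and Solomjak, 1967). By Li and Linde (1999, Theorem 1.2),
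$$
\gamma(\|\xi\|_\infty\le\delta)\ge\exp(-C\delta^{-2/(2k-1)}),\qquad 0<\delta\le1 .
$$

**(G4)** Under Assumption M$(s,d)$, the paths are in $C^d$, so Fernique's theorem gives $\gamma(\|\xi\|_{C^d}>u)\le Ce^{-cu^2}$. Also $\mathbb H=W_2^{d+1}$, with an equivalent norm. The inner product is $c_2\int_0^1(\mathcal Lf)(\mathcal Lg)$, where $\mathcal L=(\partial_x+\alpha)^{d+1}$, plus a bilinear form in the derivatives of order at most $d$ at $0$ (Hájek, 1962). Expanding, and integrating the cross terms by parts, gives
$$
\Big|\langle f,g\rangle_{\mathbb H}-c_2\int_0^1f^{(d+1)}g^{(d+1)}\Big|\le C\|f\|_{C^d}\|g\|_{C^d}. \tag{1}
$$
The two highest cross terms combine to a multiple of $(f^{(d)}g^{(d)})'$.

**A.3. One excursion of the posterior.** Assumptions P$(s,d)$ and S are in force in this section and the next. Let $G(k,p)$ be the set of pairs $(Q,f)$ such that, for some $n\ge k$,
$$
\mathrm E\,\Pi_n(\|\eta-f\|_{p,Q}>k)>1-2^{-k}, \tag{2}
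$$
when the data have design $Q$ and regression function $f$.

**LEMMA 2.** *The set $G(k,p)$ is open in $\mathcal P\times C[0,1]$.*

PROOF. Fix $n$. Let $(Q_j,f_j)\to(Q,f)$, and first take nonrandom covariate vectors $\mathbf x_j\to\mathbf x$. For each continuous $\eta$, we have $\|\eta-f_j\|_{p,Q_j}\to\|\eta-f\|_{p,Q}$.

By Bayes' formula, write the posterior probability in (2) as $N_j(y)/M_j(y)$, where $M_j$ is the marginal density of the responses. Define $N$ and $M$ in the same way at the limit. Fatou's lemma gives $\liminf N_j\ge N$ and $\liminf M_j\ge M$. Since $M_j$ and $M$ are probability densities, $M_j\to M$ in $L^1$. Every subsequence therefore has a further subsequence along which $M_j\to M$ almost everywhere.

The true response densities converge pointwise. By Fatou's lemma, the conditional expectation of the posterior probability is thus lower semicontinuous in $(Q,f,\mathbf x)$. Now couple the samples from $Q_j$ and $Q$ so that they converge almost surely, and apply Fatou's lemma once more. □

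**LEMMA 3.** *Let $Q_0\in\mathcal P$, $f_0\in C^s$ and $x_0\in(0,1)\setminus\operatorname{supp}Q_0$. Suppose that $h_0,g_0\in\mathbb H$ satisfy*

*(i) $h_0=f_0$ and $g_0=0$ on $\operatorname{supp}Q_0$;*

*(ii) $h_0^{(j)}(x_0)=f_0^{(j)}(x_0)$ for $0\le j\le s$;*

*(iii) $g_0^{(j)}(x_0)=0$ for $0\le j<d$, and $g_0^{(d)}(x_0)=1$.*

*Let $p>p^*$, $k\ge1$ and $0<w<1/2$. Then there is $(Q,f)\in G(k,p)$ with $\|f-f_0\|_{C^s}<w$ and $Q=(1-w')Q_0+w'Q'$, where $0<w'\le2w$ and $Q'$ has finite support. If $f_0,h_0,g_0\in C^\infty$, then $f\in C^\infty$.*

PROOF. *Construction.* The inequality $p>p^*$ is equivalent to $(d-s)(p+2-q)>2d$. Choose $0<\beta\le1/3$ with
$$
(d-s-\beta)(p+2-q)>2d+2\beta .
$$
For small $a>0$, set
$$
A=a^{s-d+\beta},\qquad n=\lceil a^{-2d-\beta}\rceil,\qquad m=a^\beta A^{2-q}/n .
$$
As $a\to0$, we have $A\to\infty$, $m\to0$ and $mA^p\to\infty$.

Let $\chi$ be a smooth function of compact support that equals 1 on $[0,d]$. Let $\upsilon_r$ be the uniform distribution on $\{x_0+jr:0\le j\le d\}$. For a small fixed $r$, to be chosen below, define
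$$
h_a=h_0+Ag_0,\qquad f_a=f_0+\chi\Big(\frac{\cdot-x_0}{a}\Big)(h_a-f_0),
$$
$$
Q_a=(1-w-m)Q_0+w\upsilon_a+m\upsilon_r .
$$
On the support of the cutoff, (ii) and (iii) give
$$
(h_a-f_0)^{(j)}=o(a^{s-j})+O(Aa^{d-j})=o(a^{s-j}),\qquad j\le s .
$$
Hence $f_a\to f_0$ in $C^s$. Moreover, $f_a=h_a$ on the supports of $Q_0$ and $\upsilon_a$, and $\|f_a-h_a\|_\infty\le CA$.

Draw $n$ observations under $(Q_a,f_a)$. With probability tending to one, at most $A^{2-q}$ covariates come from the component $\upsilon_r$, and each atom of $\upsilon_a$ receives at least $wn/(2d+2)$. Condition on covariates with these properties.

*The denominator.* Let $I_n$ be the prior integral of the likelihood ratio relative to $(f_a,1)$. Put $\delta=A/\sqrt n\asymp a^{s+3\beta/2}$, and let
$$
B=\{(\eta,\sigma):\|\eta-h_a\|_\infty\le\delta,\ |\sigma-1|\le\delta\}.
$$
Since $2s+3\beta\le2d-1$, we have $\delta^{-2/(2d-1)}\le Ca^{-1}\le CA^2$. So (G1)–(G3) and Assumption S give $\Pi(B)\ge e^{-CA^2}$. By Jensen's inequality and Lemma 1,
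$$
\mathrm E I_n^{-1}\le\Pi(B)^{-1}\exp\{C(n\delta^2+A^{2-q}A^q)\}\le e^{C_0A^2},
$$
where $C_0$ does not depend on $r$. Hence $I_n\ge e^{-(C_0+1)A^2}$ with probability at least $1-e^{-A^2}$. By Fubini's theorem, every parameter set $F$ and every test $\phi$ satisfy
$$
\mathrm E\,\Pi_n(F)\le e^{-A^2}+\mathrm E\phi+e^{(C_0+1)A^2}\int_F\mathrm E_{\eta,\sigma}(1-\phi)\,d\Pi. \tag{3}
$$

*The posterior follows the bend.* Define
$$
T_rg=r^{-d}\sum_{j=0}^d(-1)^{d-j}\binom dj g(x_0+jr),\qquad F_1=\{T_a\eta<A/2\}.
$$
We have $T_af_a=T_ah_a=A(1+o(1))$. For small $a$, each $\eta$ in $F_1$ therefore satisfies
$$
|\eta(z)-f_a(z)|\ge e_a:=2^{-d-2}a^dA
$$
at some atom $z$ of $\upsilon_a$. Note that $e_a\to0$.

Whatever $\sigma$ is, the response distribution at $z$ under $(\eta,\sigma)$ has median $\eta(z)$. So its Kolmogorov distance from the true response distribution is at least $ce_a$. Let $\phi$ reject if, at some atom of $\upsilon_a$, the empirical response distribution is farther than $ce_a/2$ from the true one. By the Dvoretzky–Kiefer–Wolfowitz inequality, both error probabilities are at most
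$$
Ce^{-cne_a^2}\le Ce^{-cA^2a^{-\beta}},
$$
uniformly on $F_1$. Now (3) gives $\mathrm E\,\Pi_n(F_1)\to0$.

*The bend persists to distance $r$.* The prior variance of $T_a\eta-T_r\eta$ is $\|T_a\Phi-T_r\Phi\|_{\mathbb H}^2$. By (G2), $T_r\Phi\to\Phi^{(d)}(x_0)$ in $\mathbb H$ as $r\to0$. Fix $r$ so small that $x_0+dr<1$ and that this variance is at most $1/\{32(C_0+2)\}$ for all $a\le r$. Then
$$
F_2=\{|T_a\eta-T_r\eta|>A/4\}
$$
has prior probability at most $2e^{-(C_0+2)A^2}$. Taking $\phi=0$ in (3) gives $\mathrm E\,\Pi_n(F_2)\to0$.

Outside $F_1\cup F_2$, we have $T_r\eta\ge A/4$. So $|\eta|\ge2^{-d-2}r^dA$ at some atom of $\upsilon_r$. The functions $f_a$ are uniformly bounded, and hence
$$
\|\eta-f_a\|_{p,Q_a}^p\ge c\,mA^p\to\infty .
$$
The pair $(Q_a,f_a)$ has the required properties once $a$ is small. □

**A.4. Proof of Theorem 1.** The next lemma supplies $h_0$ and $g_0$.

**LEMMA 4.** *Suppose that $\mathbb H$ is dense in $C[0,1]$, and let $S\subset[0,1]$ be finite. For some $x_0\in(0,1)\setminus S$, the map*
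$$
g\mapsto(g|_S,g(x_0),\dots,g^{(d)}(x_0))
$$
*takes $\mathbb H$ onto $\mathbb R^{|S|+d+1}$.*

PROOF. By density, $g\mapsto g|_S$ is onto. Its kernel $N$ has finite codimension, so the restriction of $N$ to any interval has infinite dimension.

Let $0\le j\le d$. Suppose that $g_1,\dots,g_j\in N$ have nonvanishing Wronskian on an open interval $I\subset(0,1)\setminus S$; for $j=0$ this is vacuous. If the Wronskian of $g_1,\dots,g_j,g$ vanished on $I$ for all $g\in N$, every such $g$ would solve one regular linear differential equation of order $j$. Then $N|_I$ would have dimension at most $j$, which is false. So we can add a function $g_{j+1}$ after shrinking $I$. Induction produces $d+1$ elements of $N$ with nonzero Wronskian at some $x_0$. □

For part (a), let $Q_0$ have finite support and let $f_0\in C^s$. Such pairs are dense, and Lemma 4 verifies the hypotheses of Lemma 3 for them. By Lemmas 2 and 3, each set $G(k,p^*+1/k)$ is open and dense in $\mathcal P\times C^s$.

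Suppose that $(Q,\eta_0)$ belongs to all of these sets. Then there are $n_k\ge k$ with
$$
\sum_k\mathrm E\,\Pi_{n_k}(\|\eta-\eta_0\|_{p^*+1/k,Q}\le k)<\infty .
$$
These posterior probabilities tend to zero almost surely. Since $L^p(Q)$ norms increase with $p$, the pair is explosive above $p^*$.

For part (b), use the sets $G(k,q+1/k)$. Every neighborhood in $C^\infty$ contains one defined by a single $C^s$ norm. Given $s$ and $k$, choose $d$ with $2s/(d-s)<1/k$. Since $\mathbb H\subset C^\infty$, Lemmas 3 and 4 again give density.

For part (c), start with $f_0\in C^\infty$ and a density that vanishes on an open interval $I$. Such pairs are dense in $\mathcal D\times C^s$. Take $x_0\in I$, $h_0=f_0$, and a smooth $g_0$ that is supported in $I$ and satisfies (iii). These functions are in $\mathbb H$ by (G4). Apply Lemma 3, and replace $Q'$ by a weakly close measure with a density. By Lemma 2, the pair stays in $G(k,p^*+1/k)$. Its design is within $2w$ of $Q_0$ in total variation. So these sets are open and dense in $\mathcal D\times C^s$, and we conclude as before.

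For part (d), take a signed measure $\zeta$ of total variation norm one that annihilates $\mathbb H$. Then $\int\eta\,d\zeta$ has prior variance $\iint R\,d\zeta\,d\zeta=0$. Choose a polynomial $\eta_0$ with $c=|\int\eta_0\,d\zeta|>0$, and let $Q=|\zeta|$. Then $\|\eta-\eta_0\|_{1,Q}\ge c$ with prior, and hence posterior, probability one. □

**A.5. Stability of the posterior mode.** From now on, Assumption M$(s,d)$ holds. The constants in Lemmas 5–8 depend only on $R$ and $q$.

For finite $S\subset[0,1]$, let $P_Sf$ be the element of $\mathbb H$ of smallest norm that agrees with $f$ on $S$. The next lemma transfers a bound of Volkov (2005) from polynomial splines to these interpolants.

We use the following consequence of Shadrin's (2001) theorem; see Passenbrunner and Shadrin (2014, Theorem 1.2). Let $N_i$ be the B-splines of degree $d$ on any knot sequence, normalized to sum to one. Let $\kappa_i$ be the length of the support of $N_i$. Then the inverse $(a_{ij})$ of their Gram matrix satisfies
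$$
|a_{ij}|\le C\vartheta^{|i-j|}/\kappa_i, \tag{4}
$$
where $C$ and $\vartheta<1$ depend only on $d$.

**LEMMA 5.** *For all finite $S$ and all $f\in\mathbb H$, $\ \|P_Sf\|_{C^d}\le C\|f\|_{C^d}$.*

PROOF. Assume that $\|f\|_{C^d}=1$. Extend $f$ to $\bar f$ on $[-1,2]$ by its Taylor polynomials of degree $d$ at $0$ and $1$, multiplied by a fixed smooth cutoff. Then $\bar f\in W_2^{d+1}$ vanishes near $-1$ and $2$, and $|\bar f^{(d)}|\le C$. Outside $[0,1]$, we also have $|\bar f^{(d+1)}|\le C$.

Let $\sum c_iN_i$ be the $L^2[-1,2]$ projection of $\bar f^{(d+1)}$ onto the splines of degree $d$ with simple interior knots $S$. Define $u$ by
$$
u^{(d+1)}=\sum c_iN_i,\qquad u^{(j)}(-1)=0\quad(0\le j\le d).
$$
The spline space contains $(t-\cdot)_+^d$ for $t\in S$. So Taylor's formula shows that $u=f$ on $S$.

Each $N_j$ has total variation at most 2. Integration by parts gives $|\int N_j\bar f^{(d+1)}|\le C$, and (4) then gives $\kappa_i|c_i|\le C$. It follows that
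$$
\int_J|u^{(d+1)}|\le C\qquad\text{for every knot interval }J. \tag{5}
$$
The function $u^{(d)}-\bar f^{(d)}$ vanishes at $-1$. By Rolle's theorem, it also vanishes within the span of any $d+1$ consecutive points of $S$. Every point is therefore within $d+1$ knot intervals of a zero. By (5), $|u^{(d)}|\le C$, and so $\|u\|_{C^d}\le C$.

On $[0,1]$, let $g=u-P_Sf$. This is the orthogonal projection of $u$ onto the elements of $\mathbb H$ that vanish on $S$. Extend it to $\bar g$ in the same way as $f$. Integration by parts shows that $\bar g^{(d+1)}$ is orthogonal to the spline space, so
$$
\int_{-1}^2u^{(d+1)}\bar g^{(d+1)}=0 .
$$
Each of $[-1,0]$ and $[1,2]$ lies in one knot interval. By (5), they contribute at most $C\|g\|_{C^d}$ to this integral. Hence (1) gives
$$
\|g\|_{\mathbb H}^2=\langle u,g\rangle_{\mathbb H}\le C\|g\|_{C^d}\le C\|g\|_{\mathbb H}.
$$
Thus $\|g\|_{C^d}\le C\|g\|_{\mathbb H}\le C$, which proves the lemma. □

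Fix covariates $x_1,\dots,x_n$ and responses $y\in\mathbb R^n$. For $\lambda>0$, put
$$
L(h)=\sum_{i=1}^n\ell(y_i-h(x_i)),\qquad J_\lambda(h)=L(h)+\frac\lambda2\|h\|_{\mathbb H}^2 .
$$
The *mode* $\hat h_\lambda[y]$ is the unique minimizer of $J_\lambda$ over $\mathbb H$. It satisfies
$$
\lambda\hat h_\lambda[y]=\sum_iz_iR(x_i,\cdot),\qquad z_i\in\partial\ell\big(y_i-\hat h_\lambda[y](x_i)\big), \tag{6}
$$
where $\partial\ell$ is the subdifferential. We write $y-f$ for the vector with entries $y_i-f(x_i)$.

**LEMMA 6.** *For all covariates, all $y$, all $\lambda>0$ and all $f\in\mathbb H$,*
$$
\|\hat h_\lambda[y]-\hat h_\lambda[y-f]\|_{C^d}\le C\|f\|_{C^d}.
$$

PROOF. Call the difference $v$, and suppose that $v\ne0$. The two residuals at $x_i$ differ by $(f-v)(x_i)$, and $\partial\ell$ is monotone. Subtract the two versions of (6), merge equal covariates and discard zero coefficients. This gives
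$$
v=\sum_j\alpha_jR(t_j,\cdot),\qquad (f-v)(t_j)=e_j\alpha_j,
$$
with distinct points $t_j$ and numbers $e_j\ge0$.

Let $\Sigma=(R(t_i,t_j))$, which is positive definite, and let $E=\operatorname{diag}(e_j)$. Write $\mathbf f=(f(t_j))$ and $\mathbf r(x)=(R(t_j,x))$. Then
$$
v(x)\det(\Sigma+E)=-\det\begin{pmatrix}\Sigma+E&\mathbf f\\ \mathbf r(x)^T&0\end{pmatrix}.
$$
Expand both determinants in the $e_j$. With $S$ ranging over the subsets of $\{t_j\}$, we obtain
$$
v=\frac{\sum_Sw_SP_Sf}{\sum_Sw_S},\qquad w_S=\det(\Sigma_S)\prod_{t_j\notin S}e_j\ge0 .
$$
Here $\Sigma_S$ is the principal submatrix, $\det\Sigma_\emptyset=1$ and $P_\emptyset f=0$. Lemma 5 completes the proof. □

The representation of a weighted least squares fit as an average of interpolants is classical; see Ben-Tal and Teboulle (1990).

**A.6. Bounds for a fixed design.** Given $\sigma$, the posterior of $\eta$ is
$$
\Pi^\lambda(d\eta)\propto e^{-L(\eta)/\lambda}\gamma(d\eta),\qquad\lambda=\sigma^q .
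$$
Put
$$
D(g)=\sum_{i=1}^n\rho(g(x_i)),\qquad b_n=n^{2/(2d+3)},\qquad B_n=\{\|\xi\|_\infty\le b_n/n\}.
$$
By (G3) with $k=d+1$, we have $\gamma(B_n)\ge e^{-Cb_n}$.

**LEMMA 7.** *For all data and all $\lambda\in[1/2,2]$, with $\hat h=\hat h_\lambda[y]$,*
$$
e^{-Cb_n}\le e^{J_\lambda(\hat h)/\lambda}\int e^{-L/\lambda}\,d\gamma\le1, \tag{7}
$$
$$
\Pi^\lambda(\|\eta-\hat h\|_{C^d}^2>Cb_n)\le e^{-b_n}. \tag{8}
$$
*The upper bound in (7) holds for all $\lambda>0$.*

PROOF. With $z_i$ as in (6), let
$$
V(\xi)=L(\hat h+\xi)-L(\hat h)+\sum_iz_i\xi(x_i).
$$
Convexity gives $V\ge0$. For either error law, $V\le2b_n$ on $B_n$. By (G1) and (6),
$$
\int F e^{-L/\lambda}\,d\gamma=e^{-J_\lambda(\hat h)/\lambda}\int F(\hat h+\xi)e^{-V(\xi)/\lambda}\,\gamma(d\xi).
$$
Taking $F=1$ gives (7). The identity also shows that the law of $\eta-\hat h$ under $\Pi^\lambda$ has $\gamma$-density at most $e^{Cb_n}$. So (8) follows from the tail bound in (G4). □

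**LEMMA 8.** *Let $y_i=f(x_i)+\epsilon_i$, where $f$ is continuous. Let $h_0\in\mathbb H$ and*
$$
t\ge\max\{b_n,\ n\|f-h_0\|_\infty^2,\ \|h_0\|_{\mathbb H}^2\}.
$$
*With probability at least $1-3e^{-t}$, simultaneously for all $\lambda\in[1/2,2]$,*
$$
D(\hat h_\lambda[y]-f)+\|\hat h_\lambda[y]\|_{\mathbb H}^2\le Ct, \tag{9}
$$
$$
\Pi^\lambda(D(\eta-f)>Ct)\le e^{-t}. \tag{10}
$$

PROOF. Let $\Lambda(g)=L(f)-L(g)$ and $F(g)=\Lambda(g)/2+c_1D(g-f)$. Lemma 1 gives $\mathrm Ee^{F(g)}\le1$ for each $g$, and $\mathrm Ee^{-\Lambda(h_0)}\le e^{Ct}$. By Markov's inequality, with probability at least $1-3e^{-t}$,
$$
\int e^{F(\xi)}\gamma(d\xi)\le e^t,\qquad\int e^{F(3\xi)}\gamma(d\xi)\le e^t,\qquad-\Lambda(h_0)\le Ct. \tag{11}
$$
We work on this event.

We first turn the middle integral into a uniform bound, as in PAC-Bayesian arguments (Catoni, 2007). Given $h\in\mathbb H$, shift by $h/3$ using (G1), restrict to $B_n$ and apply Jensen's inequality. Since $B_n$ is symmetric, the linear term has mean zero, and
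$$
t\ge\int F(h+3\xi)\,\gamma(d\xi\mid B_n)-\|h\|_{\mathbb H}^2/18-Cb_n .
$$
The conditional mean of $\Lambda(h+3\xi)$ is at least $\Lambda(h)-Cb_n$. This follows from symmetry when $q=2$ and from the triangle inequality when $q=1$. On $B_n$, we also have $D(h+3\xi-f)\ge D(h-f)/4-Cb_n$. Therefore
$$
\Lambda(h)+\frac{c_1}2D(h-f)\le\frac18\|h\|_{\mathbb H}^2+Ct\qquad\text{for all }h\in\mathbb H. \tag{12}
$$
Comparing $\hat h=\hat h_\lambda[y]$ with $h_0$ gives
$$
\frac\lambda2\|\hat h\|_{\mathbb H}^2-\Lambda(\hat h)\le\frac\lambda2\|h_0\|_{\mathbb H}^2-\Lambda(h_0)\le Ct. \tag{13}
$$
Since $\lambda/2\ge1/4$, adding (12) at $h=\hat h$ to (13) proves (9).

By (7) and (13), $\int e^{\Lambda/\lambda}d\gamma\ge e^{-Ct}$. The upper bound in (7) at $\lambda=1/4$, together with (12), gives $\int e^{4\Lambda}d\gamma\le e^{Ct}$. For $\lambda\in[1/2,2]$, we have $0<2/\lambda-1/2<4$. So the Cauchy–Schwarz inequality and (11) yield
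$$
\int e^{\Lambda(\eta)/\lambda+c_1D(\eta-f)/2}\,\gamma(d\eta)
\le\Big(\int e^Fd\gamma\Big)^{1/2}\Big(1+\int e^{4\Lambda}d\gamma\Big)^{1/2}\le e^{Ct}.
$$
Divide by $\int e^{\Lambda/\lambda}d\gamma$ and apply Markov's inequality to get (10). □

It remains to justify the restriction on $\lambda$.

**LEMMA 9.** *Under the conditions of Theorem 2, for every $Q$ and every $\eta_0\in C^s$, $\ \Pi_n(\sigma^q\notin[1/2,2])\to0$ a.s.*

PROOF. Since $\mathbb H$ is dense, (G1), (G3) and Lemma 1 show that every Kullback–Leibler neighborhood of the truth has positive prior probability. We use Schwartz's theorem with sieves (Ghosal and van der Vaart, 2017, Section 6.4). It reduces the claim to finding a sieve whose complement has exponentially small prior probability, and tests with exponentially small errors against $|\sigma-1|>1/4$ on that sieve.

By (G4), we may take the sieve $\{\|\eta\|_{C^1}\le\sqrt n\}$. Order the observations by their covariates and form $N=\lfloor n/2\rfloor$ consecutive pairs. Let $S_n$ be the average absolute difference of the responses within pairs. On the sieve,
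$$
|S_n-\sigma\bar E_N|\le\sqrt n/N,
$$
where $\bar E_N$ is an average of $N$ independent copies of $|\epsilon_1-\epsilon_2|$. Reject when $|S_n/\mathrm E|\epsilon_1-\epsilon_2|-1|>1/8$. For large $n$, either kind of error requires $\bar E_N$ to deviate from its mean by a fixed amount. Chernoff's bound gives the required exponential decay. □

**A.7. From the covariates to $L^{p^*}(Q)$.** We now take $x_i=X_i$ in the definition of $D$.

**LEMMA 10.** *There is an almost surely finite random variable $Z$ such that, for all $n$, all $g\in C^1$ and all $b>0$,*
$$
n\rho(b)\,Q(|g|>b)\le8D(g)+32Z\|g\|_{C^1}^2 .
$$

PROOF. For each $j\ge0$, partition $[0,1]$ into the $2^j$ dyadic intervals of level $j$. For such an interval $I$, let $N_n(I)$ be the number of $X_1,\dots,X_n$ in $I$. The sequence $\exp\{nQ(I)/2-N_n(I)\}$ is a supermartingale that starts at 1. By the maximal inequality,
$$
Z_I=\sup_{n\ge0}\{nQ(I)/2-N_n(I)\}
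$$
satisfies $\Pr(Z_I>z)\le e^{-z}$. Hence $Z=\sum_j4^{-j}\sum_{I\text{ of level }j}Z_I$ has finite mean.

We may assume that $b<M=\|g\|_{C^1}$. Choose $j$ with $2M/b\le2^j<4M/b$. Every interval of level $j$ that meets $\{|g|>b\}$ lies in $\{|g|>b/2\}$. Summing over those intervals gives
$$
nQ(|g|>b)\le2D(g)/\rho(b/2)+2\cdot4^jZ .
$$
Multiply by $\rho(b)$, and use $\rho(b)\le\min\{4\rho(b/2),b^2\}$. □

The next two lemmas give the endpoint $p=p^*$. For $0<y<1$, call a sequence $z_1,\dots,z_N$ in $[0,1]$ *$y$-free* if there are functions $\varphi_i$ with $\|\varphi_i\|_{C^d}\le1$ such that
$$
|\varphi_i(z_i)|>y,\qquad|\varphi_i(z_k)|\le y/(4d)\quad\text{for }k<i .
$$
The maximal length of such a sequence is a variant of the eluder dimension of Russo and Van Roy (2013).

**LEMMA 11.** *Every $y$-free sequence has length at most $Cy^{-1/d}\log(2/y)$, where $C$ depends only on $d$.*

PROOF. Subsequences of a free sequence are free. It therefore suffices to prove the bound $C\log(2/y)$ for a sequence inside an interval of length $(y/2)^{1/d}$.

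For $i\ge d$, let $V_i$ be the largest absolute Vandermonde determinant of $d$ points among $z_1,\dots,z_i$. The bound on $\varphi_i'$ separates the points by at least $y/2$. So $V_d\ge(y/2)^{d(d-1)/2}$, while $V_i\le1$ for all $i$.

For $i>d$, interpolate $\varphi_i$ by a polynomial at $d$ points that attain $V_{i-1}$. Each Lagrange basis polynomial has absolute value at most $V_i/V_{i-1}$ at $z_i$. The interpolation error is at most $y/2$. Hence
$$
y<d\cdot\frac y{4d}\cdot\frac{V_i}{V_{i-1}}+\frac y2 .
$$
Thus $V_i>2V_{i-1}$, which bounds the length. □

**LEMMA 12.** *Let $Q\in\mathcal P$ and $K>0$. Let $\Delta_j$, indexed by finitely many integers $j\ge0$, satisfy*
$$
\|\Delta_j\|_{C^d}\le2^j,\qquad\rho(b)\,Q(|\Delta_j|>b)\le K2^{-j\theta}\quad\text{for all }b>0 .
$$
*Then, with $p=p^*$ and $C$ depending only on $s$, $d$ and $q$,*
$$
\Big\|\sum_j\Delta_j\Big\|_{p,Q}\le C\big(K^{1/p}+K^{1/(4p)}\big).
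$$

PROOF. *Small values.* For $b\le8d$,
$$
Q(|\Delta_j|>b)\le\min(1,CK2^{-j\theta}b^{-2})\le C(K2^{-j\theta})^{1/4}b^{-1/2}.
$$
Integrating against $pb^{p-1}\,db$, and summing the resulting norms, gives
$$
\sum_j\big\|\Delta_j1\{|\Delta_j|\le8d\}\big\|_{p,Q}\le CK^{1/(4p)} .
$$

*A bound across scales.* Put $\varphi_j=2^{-j}\Delta_j$. For $0<y<1$, define
$$
T(y)=\sum_{j:\,2^jy\ge4d}2^{jp}Q(|\varphi_j|>y).
$$
For the indices in this sum, the hypothesis at $b=2^jy/(4d)\ge1$ gives
$$
Q(|\varphi_j|>y/(4d))\le K2^{-jp}(4d/y)^q. \tag{14}
$$
Let $N$ be one more than the maximal length of a $y$-free sequence. If $T(y)>0$, draw $N$ independent pairs $(j,z)$ from the probability measure
$$
T(y)^{-1}\,2^{jp}\,1\{2^jy\ge4d,\ |\varphi_j(z)|>y\}\,Q(dz).
$$
Call an ordered pair of distinct draws $(j,z),(j',z')$ *bad* if $j'\le j$ and $|\varphi_j(z')|>y/(4d)$. Since $\sum_{j'\le j}2^{j'p}\le2\cdot2^{jp}$, (14) bounds the probability of this by $2K(4d/y)^q/T(y)$.

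If no pair were bad, sorting the draws by nondecreasing $j$ would give a $y$-free sequence of length $N$. So the expected number of bad pairs is at least one. By Lemma 11,
$$
T(y)\le2N^2K(4d/y)^q\le CKy^{-q-2/d}\log^2(2/y). \tag{15}
$$

*Large values.* Since $\theta\ge2/(d-1)>2/d$, we can choose $p'$ with $q+2/d<p'<p$. Let
$$
u_j=|\varphi_j|\,1\{|\Delta_j|>8d\},\qquad M=\sum_j2^{jp}u_j^{p'} .
$$
If $u_j(x)/2<y<u_j(x)$, then $|\varphi_j(x)|>y$ and $2^jy\ge4d$. So Fubini's theorem and (15) give
$$
\int M\,dQ\le C\int_0^1y^{p'-1}T(y)\,dy\le CK .
$$
At every point,
$$
2^ju_j\le\min\{2^j,\ 2^{j(1-p/p')}M^{1/p'}\}.
$$
Splitting the sum where $2^j=M^{1/p}$ gives two geometric series. Hence $\sum_j2^ju_j\le CM^{1/p}$, and the $L^p(Q)$ norm of this sum is at most $CK^{1/p}$. □

**A.8. Proof of Theorem 2.** It suffices to take $p=p^*$. Fix $Q$ and $\eta_0\in C^s$, and let $a_j=2^{-j/(d-s)}$.

Extend $\eta_0$ to a $C^s$ function of compact support on $\mathbb R$. Convolve it, at bandwidth $a_j$, with a smooth compactly supported kernel that has integral one and vanishing moments of orders $1,\dots,s$. The resulting functions $f_j$ satisfy
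$$
\|\eta_0-f_j\|_\infty=o(a_j^s),\qquad\|f_j\|_{C^d}\le C2^j,\qquad\|f_j\|_{\mathbb H}\le Ca_j^{s-d-1}. \tag{16}
$$

*Choice of scales.* Fix $\omega\in(0,1)$. The constants below do not depend on $\omega$, although the meaning of "large $n$" does. Let $j_0$ and $j_1$ be the largest integers with
$$
a_{j_0}^{-2d-2}\le\omega n,\qquad a_{j_1}^{-2d}\le\omega n,
$$
and put $t_j=\omega na_j^{2s}=\omega n2^{-j\theta}$. For large $n$, we have $0\le j_0\le j_1=O(\log n)$ and
$$
t_j\ge4^j\quad(j\le j_1),\qquad t_{j_1}\le C4^{j_1},\qquad\|f_{j_0}\|_{\mathbb H}^2\le Ct_{j_0}. \tag{17}
$$
Also $4^{j_0}\asymp(\omega n)^{(d-s)/(d+1)}$, so $b_n=o(4^{j_0})$. By (16), $n\|\eta_0-f_j\|_\infty^2\le t_j$ for all $j\ge j_0$ when $n$ is large.

*Bounds at each scale.* Condition on the covariates. For $j_0\le j\le j_1$ and $\lambda\in[1/2,2]$, write
$$
\hat h=\hat h_\lambda[Y],\qquad g_j=\hat h_\lambda[Y-f_j].
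$$
Apply Lemma 8 with $(f,h_0,t)=(\eta_0-f_j,0,t_j)$ for each such $j$. Apply it once more with $(f,h_0,t)=(\eta_0,f_{j_0},Ct_{j_0})$. The total failure probability is $O(e^{-b_n}\log n)$, which is summable in $n$.

By the Borel–Cantelli lemma and Lemma 6, the following holds almost surely for all large $n$, uniformly in $\lambda$ and $j$:
$$
D(g_j)+\|g_j\|_{\mathbb H}^2\le Ct_j,\qquad\|\hat h-g_j\|_{C^d}\le C2^j. \tag{18}
$$
In addition, by (8) and (10), $\Pi^\lambda$ gives probability at least $1-2e^{-b_n}$ to the functions $\eta$ with
$$
D(\eta-\eta_0)\le Ct_{j_0},\qquad\|\eta-\hat h\|_{C^d}\le2^{j_0}. \tag{19}
$$

*Summation.* For $\eta$ satisfying (19), write $\eta-f_{j_0}=\sum_{j=j_0}^{j_1+1}\Delta_j$, where
$$
\Delta_{j_0}=\eta-f_{j_0}-g_{j_0},\qquad\Delta_j=g_{j-1}-g_j\quad(j_0<j\le j_1),\qquad\Delta_{j_1+1}=g_{j_1}.
$$
By (16)–(19), every term satisfies
$$
\|\Delta_j\|_{C^d}\le C2^j,\qquad D(\Delta_j)\le Ct_j .
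$$
For the last term, this uses $\|g_{j_1}\|_{C^d}^2\le C\|g_{j_1}\|_{\mathbb H}^2\le C4^{j_1}$.

Since $4^j\le Ct_j$ for $j\le j_1+1$, Lemma 10 gives
$$
\rho(b)\,Q(|\Delta_j|>b)\le K2^{-j\theta},\qquad K=C(1+Z)\omega .
$$
Apply Lemma 12 to the functions $\Delta_j/C$. We obtain
$$
\|\eta-\eta_0\|_{p,Q}\le\|f_{j_0}-\eta_0\|_\infty+C\big(K^{1/p}+K^{1/(4p)}\big). \tag{20}
$$

By Lemma 9, the posterior probability of (20) tends to one almost surely. This holds simultaneously for all rational $\omega\in(0,1)$. The first term on the right tends to zero, and $Z$ is finite and does not depend on $\omega$. Choosing $\omega$ small makes the second term as small as we wish. □

## REFERENCES

Ben-Tal, A. and Teboulle, M. (1990). A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.* **139** 165–170.

Birman, M. Š. and Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR-Sb.* **2** 295–317.

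Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Stat.* **2** 1281–1299.

Catoni, O. (2007). *PAC-Bayesian Supervised Classification.* IMS, Beachwood, OH.

Choi, T. and Schervish, M. J. (2004). Posterior consistency in nonparametric regression problems under Gaussian process priors. Technical Report 809, Department of Statistics, Carnegie Mellon University.

Choi, T. and Schervish, M. J. (2007). On posterior consistency in nonparametric regression problems. *J. Multivariate Anal.* **98** 1969–1987.

Eggermont, P. P. B. and LaRiccia, V. N. (2006). Uniform error bounds for smoothing splines. arXiv:math/0612776.

Freedman, D. A. (1965). On the asymptotic behavior of Bayes estimates in the discrete case II. *Ann. Math. Statist.* **36** 454–456.

Ghosal, S. and van der Vaart, A. W. (2017). *Fundamentals of Nonparametric Bayesian Inference.* Cambridge Univ. Press, Cambridge.

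Hájek, J. (1962). On linear statistical problems in stochastic processes. *Czechoslovak Math. J.* **12** 404–444.

Koepernik, P. and Pfaff, F. (2021). Consistency of Gaussian process regression in metric spaces. *J. Mach. Learn. Res.* **22**(244) 1–27.

Köhler, H. (2023). On the connection between $L_p$ and risk consistency and its implications on regularized kernel methods. arXiv:2303.15210.

Li, W. V. and Linde, W. (1999). Approximation, metric entropy and small ball estimates for Gaussian measures. *Ann. Probab.* **27** 1556–1578.

Passenbrunner, M. and Shadrin, A. (2014). On almost everywhere convergence of orthogonal spline projections with arbitrary knots. *J. Approx. Theory* **180** 77–89.

Pati, D., Bhattacharya, A. and Cheng, G. (2015). Optimal Bayesian estimation in random covariate design with a rescaled Gaussian process prior. *J. Mach. Learn. Res.* **16** 2837–2851.

Rosa, P. (2025). $L^2$-posterior contraction rates for Gaussian process and random series priors in Bayesian nonparametric regression models. arXiv:2512.20503.

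Russo, D. and Van Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. In *Advances in Neural Information Processing Systems 26*.

Shadrin, A. (2001). The $L_\infty$-norm of the $L_2$-spline projector is bounded independently of the knot sequence: A proof of de Boor's conjecture. *Acta Math.* **187** 59–137.

Steinwart, I. and Christmann, A. (2008). *Support Vector Machines.* Springer, New York.

van der Vaart, A. W. and van Zanten, J. H. (2011). Information rates of nonparametric Gaussian process methods. *J. Mach. Learn. Res.* **12** 2095–2119.

Volkov, Yu. S. (2005). Unconditional convergence of one more middle derivative for interpolation splines of odd degree. *Dokl. Akad. Nauk* **401** 592–594.

Yang, Y., Bhattacharya, A. and Pati, D. (2017). Frequentist coverage and sup-norm convergence rate in Gaussian process regression. arXiv:1708.04753.
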